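\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bm}{\mathbf m}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Quenched Limits of $U$-Statistics Indexed by a Random Walk]{Quenched Limit Theorems for $U$-Statistics Indexed by a Random Walk: An Exact Criterion on the Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(S_n)_{n\in\N}$ be a random walk on a countable group and let $(\xi(x))$ be an independent iid scenery. The known limit theorems for $U$-statistics of $\xi(S_1),\dots,\xi(S_n)$ average over the scenery. We determine the walks for which this averaging can be dropped. The kernel may have any order and needs no moments. We only assume that its sums over independent samples, including the diagonal sums, are tight under a regularly varying normalization.

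Let $\rho_n$ be the expected number of intersections of two independent copies of the walk up to time $n$, divided by $n$ times the expected number of visits to the starting point. The distance between the quenched and the annealed finite dimensional distributions of the correspondingly normalized $U$-statistic process tends to zero almost surely, for all such sceneries and kernels, if and only if $\sum_k\exp(-\varepsilon/\rho_{2^k})<\infty$ for every $\varepsilon>0$. For convergence in probability, the criterion is $\rho_n\to0$. Under the series condition, annealed convergence of this process in the $J_1$- or $M_1$-topology implies quenched convergence. The condition holds for every walk on $\Z^d$ that is not confined to a line.
\end{abstract}

\maketitle

\section{Introduction}

A random walk in random scenery is the sum $\sum_{i=1}^n\xi(S_i)$ of the values that a random walk $(S_n)_{n\in\N}$ finds in an independent field of iid random variables. Kesten and Spitzer \cite{kest} obtained its scaling limit for walks on $\Z$ attracted to a stable law of index $\alpha>1$. Planar walks and the case $\alpha\le1$ were treated by Bolthausen \cite{bolt} and by Castell, Guillotin-Plantard and P\`ene \cite{cast}.

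We consider the more general statistics
\begin{equation*}
U_n:=\sum_{1\le i_1<\dots<i_m\le n}h(\xi(S_{i_1}),\dots,\xi(S_{i_m})),
\end{equation*}
where $h$ is a symmetric measurable kernel. For $m=2$, square integrable kernels were studied by Cabus and Guillotin-Plantard \cite{cab} and by Guillotin-Plantard and Ladret \cite{guil}. Franke, P\`ene and Wendler \cite{fpw} combined the Hoeffding decomposition with a truncation to prove a stable limit theorem when the linear part has heavy tails. In \cite{fpw2} they found limits driven by a L\'evy sheet.

All these theorems are \emph{annealed}: they concern the joint law of walk and scenery. A walker, however, samples from one fixed population, and it is the \emph{quenched} law, the law of $U_n$ given $\xi$, that describes repeated walks through this population. So one would like to know when the annealed theorems are true for almost every scenery.

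The answers that we know of concern the case $m=1$. Ben Arous and \v Cern\'y \cite{bena} proved an almost sure result for the clock process of the trap model, that is, for a positive scenery with infinite mean and the simple random walk in dimension $d\ge2$. Fontes and Mathieu \cite{font} treated trap models for general walks. They obtained convergence in probability with respect to the scenery when the ranges of two independent walks have a small intersection. For sceneries with finite variance, Guillotin-Plantard and Poisat \cite{gp} proved quenched central limit theorems for several classes of transient walks. Guillotin-Plantard, Poisat and Soares dos Santos \cite{gps} covered centered planar walks with finite variance and Cauchy walks, under a moment slightly above two. In the other direction, Guillotin-Plantard, Hu and Schapira \cite{ghs} showed that the quenched laws do not converge for diffusive walks on $\Z$.

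In this paper we give a necessary and sufficient condition on the walk. It applies to all random walks on countable groups, and it serves at once for kernels of every order, degenerate or not, with light or heavy tails, subject to the tightness assumption (K) below. The condition is a series test of the same form as in Prokhorov's strong law of large numbers. In regular cases it says that the ratio of mutual intersections to self-intersections is $o(1/\log\log n)$. We show that it holds for every genuinely multidimensional lattice walk, and that it fails for some walks in the domain of attraction of the Cauchy law. In particular, the stable limit theorem of \cite{fpw} holds for almost every scenery when $\alpha\le1$.

As in Bolthausen and Sznitman \cite{bosz} and in \cite{gps}, we prove that quenched expectations are concentrated along a geometric sequence of times. The martingale argument of \cite{gps} rests on a bound for the effect of changing one scenery value. For a $U$-statistic this effect depends on all the other values and may have no moments. We use instead that a quenched expectation is an average over paths, each of which reads only a few sites. Finner's generalization of H\"older's inequality \cite{finn} makes such an average concentrated if every site is read with small probability; compare the tail bound for read-$k$ families in \cite{gavi}.

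This does not suffice, because the sites near the starting point are read with large probability. We therefore sort the sites into levels according to their hitting probabilities. A maximal inequality without moment assumptions shows that the higher levels are very unlikely to influence $U_n$. We then apply Finner's inequality to all levels simultaneously, and the gain from the maximal inequality exactly compensates for the larger hitting probabilities.

\section{Main Results}

Let $\Gamma$ be a countable group with identity $e$. Let $S_0=e$ and $S_n=X_1\cdots X_n$, where the $X_i$ are iid. The scenery $(\xi(x))_{x\in\Gamma}$ is iid, takes values in an arbitrary measurable space and is independent of the walk. We write $P$ and $E$ for the annealed law and expectation, and $P_\xi$ and $E_\xi$ for integration over the walk only. Define
\begin{equation*}
u_i(x):=P(S_i=x),\qquad g_n:=\sum_{i=0}^nu_i(e),\qquad G_n(x):=\sum_{i=1}^nu_i(x),
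\end{equation*}
and
\begin{equation*}
I_n:=\sum_{x\in\Gamma}G_n(x)^2,\qquad \rho_n:=\frac{I_n}{ng_n},\qquad r_n:=\frac n{g_n}.
\end{equation*}
Thus $I_n$ is the expected number of intersections of two independent copies of the walk. The expected number of self-intersections is of order $ng_n$, and the expected number of visited sites is of order $r_n$. Our condition on the walk is
\begin{equation}\tag{W}
\sum_{k=1}^\infty\exp\left(-\frac{\varepsilon}{\rho_{2^k}}\right)<\infty\qquad\text{for every }\varepsilon>0.
\end{equation}
It holds if $\rho_n\log\log n\to0$, and is equivalent to this if $(\rho_{2^k})_k$ is monotone.

The condition on the kernel does not involve the walk. Let $\bm=(m_1,\dots,m_p)$ be a vector of positive integers with sum $m$. Let $h_\bm(y_1,\dots,y_p)$ be the value of $h$ when the argument $y_a$ is repeated $m_a$ times. With independent copies $\xi_i^a$ of $\xi(e)$, put
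\begin{equation*}
T_\bm(s_1,\dots,s_p):=\sum_{i_1=1}^{s_1}\cdots\sum_{i_p=1}^{s_p}h_\bm(\xi^1_{i_1},\dots,\xi^p_{i_p}).
\end{equation*}
We assume that there is a nondecreasing function $B:(0,\infty)\to(0,\infty)$, regularly varying at infinity with some index $H\ge0$, such that
\begin{equation}\tag{K}
\big(T_\bm(r,\dots,r)/B(r)\big)_{r\in\N}\ \text{ is tight for every }\bm.
\end{equation}
For $m=2$ and an iid sample $(\xi_i)$, it is enough that $\sum_{i<j\le r}h(\xi_i,\xi_j)$ and $\sum_{i\le r}h(\xi_i,\xi_i)$ are $O_P(B(r))$. Indeed, $T_{(1,1)}(r,r)$ is the $U$-statistic of the pooled sample minus those of the two separate samples.

The normalized $U$-statistic process is
\begin{equation*}
W_n(t):=\frac{U_{\lfloor nt\rfloor}}{b_n},\quad t\in[0,1],\qquad\text{where}\quad b_n:=g_n^mB(r_n).
\end{equation*}
We compare its quenched and annealed $\ell$-dimensional distributions through
\begin{equation*}
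D_{n,\ell}:=\sup_{t_1,\dots,t_\ell}\ \sup_\psi\big|E_\xi\psi(W_n(t_1),\dots,W_n(t_\ell))-E\psi(W_n(t_1),\dots,W_n(t_\ell))\big|,
\end{equation*}
where $\psi$ runs over all $1$-Lipschitz functions from $\R^\ell$ to $[-1,1]$. The first theorem does not assume that the annealed laws converge.

\begin{theo}\label{theo1}
For a random walk on a countable group, the following statements are equivalent.
\begin{itemize}
\item[(a)] Condition \textup{(W)} holds.
\item[(b)] For every order $m$, every scenery and kernel satisfying \textup{(K)}, and every $\ell$, we have $D_{n,\ell}\to0$ almost surely.
\item[(c)] For $m=1$, $h(y)=y$, $B(r)=\sqrt r$ and a standard normal scenery, we have $D_{n,1}\to0$ almost surely.
\end{itemize}
The equivalence remains true if \textup{(W)} is replaced by $\rho_n\to0$ and almost sure convergence is replaced by convergence in probability.
\end{theo}

\begin{theo}\label{theo2}
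Assume \textup{(W)} and \textup{(K)}. Suppose that under $P$ the processes $W_n$ converge weakly to a process $W$ in one of the following senses:
\begin{itemize}
\item in the sense of the finite dimensional distributions,
\item in $(D[0,1],M_1)$,
\item in $(D[0,1],J_1)$.
\end{itemize}
Then, for almost every $\xi$, they converge to $W$ under $P_\xi$ in the same sense.
\end{theo}

The third theorem tests the condition on lattices. Its first part needs no moment, symmetry or domain of attraction assumption.

\begin{theo}\label{theo3}
Let $\Gamma=\Z^d$.
\begin{itemize}
\item[(a)] If the support of $X_1$ is not contained in a line through the origin, then $\sum_k\rho_{2^k}^2<\infty$. In particular, \textup{(W)} holds.
\item[(b)] Let $d=1$ and let $n^{-1/\alpha}S_n$ converge in distribution to a nondegenerate limit. If $0<\alpha\le1$, then \textup{(W)} holds. If $1<\alpha\le2$, then $\inf_n\rho_n>0$.
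\item[(c)] For every $\chi>0$ there is a symmetric walk on $\Z$ in the domain of attraction of the Cauchy law with $\rho_n\asymp(\log\log n)^{-\chi}$. It satisfies \textup{(W)} if and only if $\chi>1$.
\end{itemize}
\end{theo}

By part (c), the two criteria in Theorem \ref{theo1} are really different. Condition (K) holds for the kernels in the works cited above:
\begin{itemize}
\item If $m=1$ and $r^{-1/\beta}\sum_{i\le r}h(\xi_i)$ converges in distribution, where $0<\beta\le2$, take $B(r)=r^{1/\beta}$.
\item In \cite{fpw}, the kernel has order two, is centered and is integrable on the diagonal. Its first Hoeffding projection is in the normal domain of attraction of a $\beta$-stable law with $1<\beta\le2$, and $E|h(\xi_1,\xi_2)|^\eta<\infty$ for some $\eta\in(\frac{2\beta}{1+\beta},2)$. For an iid sample of size $r$, two applications of the von Bahr--Esseen inequality show that the Hoeffding remainder has $\eta$-th absolute moment $O(r^2)$. As $2/\eta<1+1/\beta$, we can take $B(r)=r^{1+1/\beta}$.
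\item For a degenerate square integrable kernel of order two that is integrable on the diagonal, take $B(r)=r$.
\item The kernels of \cite[Assumption 1]{fpw2} vanish on the diagonal, and by \cite[Corollary 4]{fpw2} the sums $r^{-2/\beta}\sum_{i,j\le r}h(\xi_i,\xi_j)$ converge in distribution. Take $B(r)=r^{2/\beta}$.
\end{itemize}
The sequence $g_n$ converges for transient walks, and it is asymptotic to a multiple of $\log n$ for the recurrent walks with $\alpha=d$ in these works. So $b_n$ is asymptotic to a multiple of the normalization used there. For the walks satisfying (W), Theorem \ref{theo2} therefore turns the Gaussian, stable, Gaussian chaos and L\'evy sheet limit theorems of \cite{bolt,cab,cast,fpw,fpw2} into theorems for almost every scenery.

\section{Auxiliary Results}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on $h$, $B$ and the laws of $X_1$ and $\xi(e)$. We define the occupation times and hitting probabilities
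\begin{equation*}
N_n(x):=\sum_{i=1}^n\ind_{\{S_i=x\}},\qquad q_n(x):=P(N_n(x)>0).
\end{equation*}

\begin{prop}\label{walk}
For every random walk and all $n\ge1$, $x\in\Gamma$ and $\kappa>0$,
\begin{gather}
G_n(x)\le g_n,\qquad \rho_n\le1,\qquad \sum_yq_n(y)\le2r_n,\label{w1}\\
E\big[\ind_{\{N_n(x)>0\}}(1+N_n(x)/g_n)^\kappa\big]\le C_\kappa q_n(x),\label{w2}\\
q_{2n}(x)\le q_n(x)+3\rho_n,\qquad g_{2n}\le(1+3\rho_n)g_n.\label{w3}
\end{gather}
Condition \textup{(W)} implies $\rho_n\to0$. If $\rho_n\to0$, then $(g_n)$ is slowly varying and
\begin{equation}\label{w4}
r_s\le C(s/n)^{1/2}r_n\qquad\text{for }1\le s\le n.
\end{equation}
\end{prop}

\begin{proof}
The variable $V:=\sum_{i=0}^n\ind_{\{S_i=e\}}$ has mean $g_n$. Ordering the times and using the Markov property gives Kac's bound $EV^j\le j!\,g_n^j$. By the strong Markov property at the first visit to $x$ after time $0$, we obtain \eqref{w2} and
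\begin{equation*}
G_n(x)\le q_n(x)g_n\le G_{2n}(x).
\end{equation*}
Since $\sum_xG_n(x)=n$, this proves \eqref{w1}.

For $n<i\le3n$ and $1\le s\le n$ we have $u_i=u_s*u_{i-s}$. Moreover $G_{3n}=G_n+u_n*G_n+u_{2n}*G_n$, so $\|G_{3n}\|_2\le3\|G_n\|_2$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_{i=n+1}^{3n}u_i(x)\le\frac1n(G_n*G_{3n})(x)\le\frac{3I_n}n=3\rho_ng_n.
\end{equation*}
The left side is at least $g_n$ times the probability of visiting $x$ during $(n,2n]$. For $x=e$ it is also at least $g_{2n}-g_n$. This proves \eqref{w3}.

In the same way $I_{2n}\le4I_n$, so $\rho_n\le4\rho_{2^k}$ for $2^k\le n\le2^{k+1}$. Hence (W) implies $\rho_n\to0$. If $\rho_n\to0$, then $g_{2n}/g_n\to1$, so the monotone sequence $(g_n)$ is slowly varying. Potter's bound $g_n\le C(n/s)^{1/2}g_s$ gives \eqref{w4}.
\end{proof}

The next proposition shows that at time $2^k$ the hitting probabilities of the visited sites have an exponential tail on the scale
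\begin{equation*}
\delta_k:=\frac1k+\max_{1\le i\le k}\frac1i\sum_{j=k-i}^{k-1}\rho_{2^j}.
\end{equation*}

\begin{prop}\label{levels}
Assume $\rho_n\to0$. Then $\delta_k\to0$, and for $n=2^k$ and all integers $i,k\ge1$,
\begin{equation}\label{tail}
\sum_xq_n(x)\ind_{\{q_n(x)>6i\delta_k\}}\le C2^{-i/2}r_n.
\end{equation}
If \textup{(W)} holds, then $\sum_k\exp(-\varepsilon/\delta_k)<\infty$ for every $\varepsilon>0$.
\end{prop}

\begin{proof}
For $i\ge k$ the sum in \eqref{tail} vanishes, because $6i\delta_k>1$. For $i<k$, iterating \eqref{w3} gives $q_n(x)\le q_{2^{k-i}}(x)+3i\delta_k$. So $q_n(x)>6i\delta_k$ implies $q_n(x)\le2q_{2^{k-i}}(x)$, and \eqref{tail} follows from \eqref{w1} and \eqref{w4}.

For $0<t<1$ let $J_t:=\{j\ge0:\rho_{2^j}>t\}$, which is a finite set. Suppose that $k\ge1/t$ and $\delta_k>3t$. Then the average of $\rho_{2^j}$ over some window $k-i\le j<k$ exceeds $2t$. Since $\rho_{2^j}\le1$, this window contains more than $ti$ points of $J_t$. Hence $k$ lies to the right of a point of $J_t$, at distance at most $|J_t|/t$. It follows that
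\begin{equation}\label{count}
\#\{k:\delta_k>3t\}\le(1+|J_t|^2)/t.
\end{equation}
In particular $\delta_k\to0$. Under (W) we have $|J_t|\le C_\varepsilon e^{\varepsilon/t}$ for every $\varepsilon>0$. By \eqref{count}, $\#\{k:\delta_k>2^{-l}\}\le\exp(o(2^l))$ as $l\to\infty$. Since $\delta_k\le2$, we conclude that
\begin{equation*}
\sum_ke^{-\varepsilon/\delta_k}\le\sum_{l\ge0}\#\{k:\delta_k>2^{-l}\}\,e^{-\varepsilon2^{l-1}}<\infty.\qedhere
\end{equation*}
\end{proof}

We now turn to the kernel. Let $Y_1,\dots,Y_r$ be iid random vectors in a finite dimensional normed space, with partial sums $\Sigma_s$. The inequality of Montgomery-Smith \cite{mont} (see also \cite[Theorem 1.1.5]{pegi}) states that, without any symmetry or centering,
\begin{equation}\label{ms}
P\Big(\max_{s\le r}\|\Sigma_s\|>30t\Big)\le9P(\|\Sigma_r\|>t)\qquad\text{for all }t>0.
\end{equation}

\begin{prop}\label{iid}
Let $t>0$ and $\theta:=P(\|\Sigma_r\|>t)$. The following holds with an absolute constant $C$.
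\begin{itemize}
\item[(a)] If the numbers $w_j(i)\in[0,1]$ are nondecreasing in $j\in\{0,\dots,n\}$, then for $K\ge1$
\begin{equation*}
P\Big(\max_j\Big\|\sum_{i=1}^rw_j(i)Y_i\Big\|>Kt\Big)\le C(\theta+1/K).
\end{equation*}
\item[(b)] If the $Y_i$ are real, $\theta\le1/18$, $0<\mu\le1$ and $s\le\mu r$, then
\begin{equation*}
P(|\Sigma_s|>\mu^{1/3}t)\le C\mu^{1/3}.
\end{equation*}
\end{itemize}
\end{prop}

\begin{proof}
We may assume $\theta\le1/18$ in both parts. Let $\tilde Y_i:=Y_i\ind_{\{\|Y_i\|\le60t\}}$, with partial sums $\tilde\Sigma_s$, and let $\tilde M:=\max_{s\le r}\|\tilde\Sigma_s\|$. By \eqref{ms}, outside an event of probability at most $9\theta\le1/2$, we have $\tilde Y_i=Y_i$ for all $i$ and $\tilde M\le30t$. Following Hoffmann-J\o rgensen, we stop when $\|\tilde\Sigma_s\|$ first exceeds a level $v\ge0$. The overshoot is at most $60t$, so
\begin{equation*}
P(\tilde M>v+90t)\le P(\tilde M>v)P(\tilde M>30t)\le\tfrac12P(\tilde M>v).
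\end{equation*}
Therefore $E\tilde M^2\le Ct^2$.

For (a), write
\begin{equation*}
\sum_iw_j(i)\tilde Y_i=\int_0^1\sum_{i:\,w_j(i)>v}\tilde Y_i\,dv.
\end{equation*}
For fixed $v$, the index sets increase with $j$, so the integrands are partial sums of a rearrangement of $(\tilde Y_i)$. Hence $E\max_j\|\sum_iw_j(i)\tilde Y_i\|\le E\tilde M\le Ct$, and (a) follows from the Markov inequality.

For (b), note that $P(|Y_1|\le60t)^r\ge1/2$, so $P(|Y_1|>60t)\le1/r$ and $P(\Sigma_s\ne\tilde\Sigma_s)\le\mu$. Moreover,
\begin{equation*}
E\tilde\Sigma_s^2=s\operatorname{Var}\tilde Y_1+s^2(E\tilde Y_1)^2\le\mu E\tilde\Sigma_r^2\le C\mu t^2.
\end{equation*}
The Chebyshev inequality completes the proof.
\end{proof}

By a \emph{weight} we mean a family of nonnegative functions $w_j(x)$ of the walk, where $0\le j\le n$ and $x\in\Gamma$, that is nondecreasing in $j$ and has finite support $\{x:w_n(x)>0\}$. Given $\bm=(m_1,\dots,m_p)$ and weights $w^1,\dots,w^p$, let
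\begin{equation*}
M:=\max_{j\le n}\bigg|\sum_{x_1,\dots,x_p\text{ distinct}}w^1_j(x_1)\cdots w_j^p(x_p)\,h_\bm(\xi(x_1),\dots,\xi(x_p))\bigg|.
\end{equation*}
The following maximal inequality takes the place of the Hoeffding decomposition. It says that $M$ is small as soon as one of the weights is small.

\begin{prop}\label{maximal}
Assume \textup{(K)}. There are $c,C,\kappa>0$, not depending on $n$ or the weights, with the following property. Let $r\ge1$ and $0<\mu\le1$. If the numbers
\begin{equation*}
\sigma_a:=E\sum_x\ind_{\{w^a_n(x)>0\}}(1+w_n^a(x))^\kappa
\end{equation*}
satisfy $\max_a\sigma_a\le r$ and $\min_a\sigma_a\le\mu r$, then
\begin{equation}\label{max}
P\big(M>C\mu^cB(r)\big)\le C\mu^c.
\end{equation}
\end{prop}

\begin{proof}
Write $T=T_\bm$ and $\gamma:=H+1$. By Potter's bound,
\begin{equation}\label{potter}
B(\Lambda r)\le C\Lambda^\gamma B(r)\qquad\text{for }\Lambda\ge1,\ r\ge1/2.
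\end{equation}

\emph{Step 1: polynomial tails.} We apply \eqref{ms} to each of the $p$ samples in turn, conditionally on the others, with the maximum norm over the indices already treated. This gives
\begin{equation*}
P\Big(\max_{s_1,\dots,s_p\le R}|T(s_1,\dots,s_p)|>30^pt\Big)\le9^pP(|T(R,\dots,R)|>t).
\end{equation*}
By (K), there is $t_0$ such that the right side is at most $1/2$ for $t=t_0B(R)$ and all $R\in\N$. Take $R=lr$ with $l,r\in\N$. The sums over the $l$ diagonal cubes $((i-1)r,ir]^p$ are independent copies of $T(r,\dots,r)$, and each is a signed sum of $2^p$ values of $T$. So with probability at least $1/2$ all of them are bounded by $60^pt_0B(lr)$. It follows that $P(|T(r,\dots,r)|>60^pt_0B(lr))\le1/l$. With \eqref{potter} we obtain
\begin{equation}\label{poly}
P(|T(r,\dots,r)|>KB(r))\le CK^{-1/\gamma}\qquad\text{for }K\ge1,\ r\in\N.
\end{equation}

\emph{Step 2: one short sample.} Let $s_1,\dots,s_p\le r$ be integers, one of which, say $s_1$, is at most $\mu r$. We claim that
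\begin{equation}\label{short}
P\big(|T(s_1,\dots,s_p)|>C\mu^{1/6}B(r)\big)\le C\mu^c.
\end{equation}
This is trivial for $\mu>1/2$. Replacing $(r,\mu)$ by $(\lfloor r\rfloor,2\mu)$, we may thus assume $r\in\N$. Let $\theta$ be the conditional probability of $|T(r,\dots,r)|>\mu^{-1/6}B(r)$ given the samples $2,\dots,p$. By \eqref{poly}, $P(\theta>1/18)\le C\mu^{1/(6\gamma)}$. On $\{\theta\le1/18\}$ we apply Proposition \ref{iid}(b) conditionally. This proves \eqref{short} for $T(s_1,r,\dots,r)$. The general case follows from \eqref{ms}, applied to the samples $2,\dots,p$.

\emph{Step 3: bounded weights with disjoint supports.} Suppose that the weights are deterministic, bounded by $1$, and have disjoint supports $A_1,\dots,A_p$, whose cardinalities $s_1,\dots,s_p$ are as in Step 2. For $0\le a\le p$ let
\begin{equation*}
M_a:=\max_{j_1,\dots,j_a}\bigg|\sum_{x_1\in A_1,\dots,x_p\in A_p}w^1_{j_1}(x_1)\cdots w^a_{j_a}(x_a)\,h_\bm(\xi(x_1),\dots,\xi(x_p))\bigg|.
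\end{equation*}
Then $M\le M_p$, and $M_0$ has the law of $|T(s_1,\dots,s_p)|$. Given the scenery outside $A_a$, the variable $M_{a-1}$ is the maximum norm of a sum of iid vectors indexed by $x_a\in A_a$. Proposition \ref{iid}(a) yields
\begin{equation*}
P(M_a>Kt)\le CP(M_{a-1}>t)+C/K.
\end{equation*}
We iterate this with $K=\mu^{-1/(12p)}$ and use \eqref{short}. This gives \eqref{max} for such weights.

\emph{Step 4: overlapping supports.} We remove the disjointness by a decoupling argument in the manner of de la Pe\~na and Montgomery-Smith \cite{pemo}. Give the sites independent uniform colours from $\{1,\dots,p\}$, and restrict $w^a$ to the sites of colour $a$. Let $M'$ be the corresponding maximum.

Fix the scenery and an index $j$ at which $M$ is attained. The new sum $Q$ with index $j$ is a sum of functions of at most $p$ colours each, and its mean $\bar Q$ over the colours satisfies $|\bar Q|=p^{-p}M$. By hypercontractivity \cite[Theorem 10.21]{odon}, $\|Q-\bar Q\|_4\le C\|Q-\bar Q\|_2$, where $C$ depends only on $p$. H\"older's inequality then gives
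\begin{equation*}
\|(Q-\bar Q)_\pm\|_1=\tfrac12\|Q-\bar Q\|_1\ge c\|Q-\bar Q\|_2.
\end{equation*}
So both $\{Q\ge\bar Q\}$ and $\{Q\le\bar Q\}$ have probability at least $c^2$. Consequently $P(M>t)\le CP(M'>p^{-p}t)$ for all $t>0$. Step 3 applies to $M'$ conditionally on the colours. Thus \eqref{max} holds, with some exponent $c_0>0$, for deterministic weights bounded by $1$ whose supports have cardinalities as in Step 2.

\emph{Step 5: general weights.} Write $w^a=\sum_{l\ge0}w^{a,l}$ with $w^{a,l}:=\min((w^a-l)_+,1)$. The support of the weight $w^{a,l}$ has expected cardinality at most $\sigma_a(1+l)^{-\kappa}$. For $\mathbf l=(l_1,\dots,l_p)$, let $M^{\mathbf l}$ be the maximum formed with $w^{1,l_1},\dots,w^{p,l_p}$, so that $M\le\sum_{\mathbf l}M^{\mathbf l}$. Put
\begin{equation*}
\nu=\nu_{\mathbf l}:=\mu^{1/2}\big(1+\max_al_a\big)^{-\kappa/2},\qquad c_1:=\frac{c_0}{2\gamma},\qquad\Lambda:=\nu^{-c_1}.
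\end{equation*}
All $p$ supports have expected cardinality at most $r$, and one of them has expected cardinality at most $\nu r$. Outside an event of probability $p/\Lambda$, their cardinalities are at most $\Lambda r$ and $\nu\Lambda r$ respectively. We condition on the walk and apply Step 4 with $(\Lambda r,\nu)$ in place of $(r,\mu)$. Since $\nu^{c_0}B(\Lambda r)\le C\nu^{c_0/2}B(r)$ by \eqref{potter}, we get
\begin{equation*}
P\big(M^{\mathbf l}>C\nu_{\mathbf l}^{c_1}B(r)\big)\le C\nu_{\mathbf l}^{c_1}.
\end{equation*}
Choose $\kappa>2p/c_1$. Then $\sum_{\mathbf l}\nu_{\mathbf l}^{c_1}\le C\mu^{c_1/2}$, and summing over $\mathbf l$ proves \eqref{max}.
\end{proof}

For $A\subset\Gamma$, let $U_j[A]$ be the part of the sum $U_j$ in which all of $S_{i_1},\dots,S_{i_m}$ belong to $A$. Put $W_n[A](t):=U_{\lfloor nt\rfloor}[A]/b_n$. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$ and $\osc_Jf:=\sup_{s,t\in J}|f(s)-f(t)|$.

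\begin{prop}\label{annealed}
Assume \textup{(K)} and $\rho_n\to0$.
\begin{itemize}
\item[(a)] If $A\subset A'\subset\Gamma$ are deterministic, $\mu>0$ and $\sum_{x\in A'\setminus A}q_n(x)\le\mu r_n$, then
\begin{equation*}
P\big(\|W_n[A']-W_n[A]\|_\infty>C\mu^c\big)\le C\mu^c.
\end{equation*}
\item[(b)] If $J\subset[0,1]$ is a closed interval of length $\lambda\ge1/n$, then
\begin{equation*}
P(\osc_JW_n>C\lambda^c)\le C\lambda^c.
\end{equation*}
\item[(c)] The sequence $(\|W_n\|_\infty)_{n\in\N}$ is tight under $P$.
\end{itemize}
\end{prop}

\begin{proof}
Grouping the summands by the visited sites and their multiplicities gives
\begin{equation*}
\frac{U_j[A]}{g_n^m}=\sum_{\bm}\frac1{p!}\sum_{\substack{x_1,\dots,x_p\in A\\ \text{distinct}}}v^1_j(x_1)\cdots v^p_j(x_p)\,h_\bm(\xi(x_1),\dots,\xi(x_p)),
\end{equation*}
where $p$ is the length of $\bm$ and
\begin{equation*}
v^a_j(x):=g_n^{-m_a}\binom{N_j(x)}{m_a}\le\ind_{\{N_n(x)>0\}}(1+N_n(x)/g_n)^m.
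\end{equation*}
By \eqref{w1} and \eqref{w2}, every weight dominated by $v^a$ has $\sigma_a\le Cr_n$. Note also that $r_n\ge1/2$, so $B(Cr_n)/B(r_n)$ is bounded by \eqref{potter}.

For (a), we expand $\prod_a\ind_{A'}(x_a)-\prod_a\ind_A(x_a)$ as a telescoping sum of $p$ products, each with one factor $\ind_{A'\setminus A}(x_a)$. By \eqref{w2}, the weight $v^a\ind_{A'\setminus A}$ has $\sigma_a\le C\mu r_n$. Proposition \ref{maximal} proves (a) for $\mu\le1$, and the case $\mu>1$ is trivial.

For (b), let $s\le s'$ be the values of $\lfloor nt\rfloor$ at the endpoints of $J$, so that $s'-s\le2\lambda n$. We may assume $s<s'$. For $s\le j\le s'$ we expand $\prod_av^a_j(x_a)-\prod_av^a_s(x_a)$ as a telescoping sum. Every factor is nonnegative and nondecreasing in $j$, and in each product one factor is $v_j^a-v_s^a$. This factor is supported on the sites visited during $(s,s']$. Their expected number is at most $2r_{s'-s}\le C\lambda^{1/2}r_n$ by \eqref{w1} and \eqref{w4}. The Cauchy--Schwarz inequality and \eqref{w2} give $\sigma_a\le C\lambda^{1/4}r_n$ for this factor, and Proposition \ref{maximal} applies again.

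For (c), apply Proposition \ref{maximal} to $v^1,\dots,v^p$ with $r=C\Lambda r_n$ and $\mu=1/\Lambda$, where $\Lambda\ge1$. This gives $P(\|W_n\|_\infty>C\Lambda^\gamma)\le C\Lambda^{-c}$.
\end{proof}

We can now prove the concentration inequality on which the main results rest.

\begin{prop}\label{conc}
Assume \textup{(K)} and $\rho_n\to0$. For every $\eta>0$ there is $c_\eta>0$ such that, for all $k\ge1$ and all $\varphi:D[0,1]\to[-1,1]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$,
\begin{equation*}
P\big(|E_\xi\varphi(W_{2^k})-E\varphi(W_{2^k})|>\eta\big)\le3\exp(-c_\eta/\delta_k).
\end{equation*}
\end{prop}

\begin{proof}
Write $n=2^k$ and $\delta=\delta_k$. Let $L$ be a large integer, to be chosen depending on $\eta$ but not on $k$, and define
\begin{equation*}
A_l:=\{x\in\Gamma:q_n(x)\le6\cdot2^lL\delta\},\qquad l\ge0.
\end{equation*}
These sets increase and equal $\Gamma$ for large $l$. For $l\ge1$, inequality \eqref{tail} with $i=2^{l-1}L$ gives
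\begin{equation*}
\sum_{x\in A_l\setminus A_{l-1}}q_n(x)\le C2^{-2^lL/4}r_n.
\end{equation*}
By Proposition \ref{annealed}(a), there are $c_2>0$ and $L_0$, independent of $k$ and $l$, such that for $L\ge L_0$ and $\varepsilon_l:=\exp(-c_22^lL)$ the events
\begin{equation*}
\Omega_l:=\big\{\|W_n[A_l]-W_n[A_{l-1}]\|_\infty>\varepsilon_l\big\}
\end{equation*}
satisfy $P(\Omega_l)\le\varepsilon_l$. Only finitely many of them are nonempty. Since
\begin{equation*}
|\varphi(W_n)-\varphi(W_n[A_0])|\le\sum_{l\ge1}\varepsilon_l+2\sum_{l\ge1}\ind_{\Omega_l},
\end{equation*}
the functions $F_0:=E_\xi\varphi(W_n[A_0])$ and $F_1:=\sum_{l\ge1}P_\xi(\Omega_l)$ of the scenery satisfy
\begin{equation}\label{split}
|E_\xi\varphi(W_n)-E\varphi(W_n)|\le|F_0-EF_0|+2F_1+4\sum_{l\ge1}\varepsilon_l.
\end{equation}

Finner's inequality \cite{finn} reads as follows. Let $\Phi_j\ge0$ be finitely many functions of the independent variables $\xi(x)$, where $\Phi_j$ depends only on the sites in a finite set $\Gamma_j$. If $\beta_j\ge0$ and $\sum_{j:\,x\in\Gamma_j}\beta_j\le1$ for every $x$, then $E\prod_j\Phi_j^{\beta_j}\le\prod_j(E\Phi_j)^{\beta_j}$.

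Consider finitely many bounded functions $f_l$ of $(S_1,\dots,S_n)$ and $\xi$, where $f_l$ uses the scenery only on $A_l\cap\{S_1,\dots,S_n\}$. Let $\lambda_l\ge0$ satisfy
\begin{equation}\label{cover}
q_n(x)\sum_{l:\,x\in A_l}\lambda_l\le1\qquad\text{for all }x\in\Gamma.
\end{equation}
We claim that
\begin{equation}\label{finner}
\log E\exp\Big(\sum_l\lambda_lE_\xi f_l\Big)\le\sum_l\lambda_l\log Ee^{f_l}.
\end{equation}
To see this, let $j=(l,\omega)$, where $\omega$ is a path of length $n$, and take $\Phi_j=e^{f_l(\omega,\cdot)}$ and $\beta_j=\lambda_lP((S_1,\dots,S_n)=\omega)$. Condition \eqref{cover} is then Finner's hypothesis. We apply his inequality to finite sets of paths and pass to the limit by bounded convergence. This bounds the left side of \eqref{finner} by $\sum_l\lambda_lE\log E[e^{f_l}\,|\,S_1,\dots,S_n]$, and Jensen's inequality proves the claim.

First use \eqref{finner} with the single function $f_0=\pm\eta(\varphi(W_n[A_0])-EF_0)$ and $\lambda_0=1/(6L\delta)$. Hoeffding's lemma gives $\log Ee^{f_0}\le\eta^2/2$. By the Markov inequality,
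\begin{equation}\label{F0}
P(|F_0-EF_0|>\eta)\le2\exp\left(-\frac{\eta^2}{12L\delta}\right).
\end{equation}

Next use it with
\begin{equation*}
f_l=c_22^lL\,\ind_{\Omega_l},\qquad\lambda_l=\frac1{12\cdot2^lL\delta},\qquad l\ge1.
\end{equation*}
If $l_0$ is the smallest $l\ge1$ with $x\in A_l$, then $q_n(x)\sum_{l\ge l_0}\lambda_l\le6\cdot2^{l_0}L\delta\cdot2\lambda_{l_0}=1$. So \eqref{cover} holds. We have $Ee^{f_l}\le2$, and $\lambda_lf_l=\frac{c_2}{12\delta}\ind_{\Omega_l}$ has the same coefficient on every level. Hence $\log E\exp(c_2F_1/(12\delta))\le1/(12L\delta)$, and
\begin{equation}\label{F1}
P(F_1>\eta)\le\exp\left(-\frac{c_2\eta-1/L}{12\delta}\right).
\end{equation}
Choose $L\ge L_0$ such that $1/L\le c_2\eta/2$ and $\sum_l\varepsilon_l\le\eta$. Then \eqref{split}, \eqref{F0} and \eqref{F1} prove the proposition with $7\eta$ in place of $\eta$.
\end{proof}

\section{Proofs of Main Results}

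\begin{proof}[Proof of Theorem \ref{theo1}]
We treat the two versions together. Clearly (b) implies (c).

\emph{(a) implies (b).} Let $\varphi$ be bounded and Lipschitz for $\|\cdot\|_\infty$. By Propositions \ref{levels} and \ref{conc},
\begin{equation}\label{dyadic}
E_\xi\varphi(W_{2^k})-E\varphi(W_{2^k})\longrightarrow0
\end{equation}
in probability if $\rho_n\to0$. Under (W), the Borel--Cantelli lemma makes this convergence almost sure.

Fix $\ell$ and $\eta>0$. By Proposition \ref{annealed}(b) and (c), there are $K>0$ and $R\in\N$ such that, for all $n\ge R$, the functionals
\begin{equation}\label{family}
\min\big(1,(\|f\|_\infty-K)_+\big)\quad\text{and}\quad\min\big(1,\osc_{[(i-1)/R,\,i/R]}f\big),\quad1\le i\le R,
\end{equation}
have annealed expectation at most $\eta$ at $f=W_n$. Choose finitely many of the test functions $\psi$ that form an $\eta$-net among all of them for the uniform norm on $[-K-1,K+1]^\ell$. Let $\mathcal F$ be the finite family consisting of the functionals \eqref{family} and the functionals $\psi(f(t_1),\dots,f(t_\ell))$ with $\psi$ in the net and $t_i\in\{0,1/R,\dots,1\}$. In the definition of $D_{n,\ell}$, we round the times to this grid and replace the test function by a member of the net. The errors are controlled by the functionals \eqref{family}, so for $n\ge R$
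\begin{equation*}
D_{n,\ell}\le C_\ell\Big(\eta+\max_{\varphi\in\mathcal F}|E_\xi\varphi(W_n)-E\varphi(W_n)|\Big).
\end{equation*}
As $\eta$ is arbitrary, \eqref{dyadic} shows that $D_{2^k,\ell}\to0$ in the required sense.

For $n\le2^k$ we have the identity
\begin{equation}\label{rescale}
W_n(t)=\frac{b_{2^k}}{b_n}\,W_{2^k}\Big(\frac{n}{2^k}t\Big).
\end{equation}
Since $(g_n)$ is slowly varying, $(b_n)$ is regularly varying with index $H$. Hence $D_{n,\ell}\le CD_{2^k,\ell}$ for $2^{k-1}<n\le2^k$, which proves (b).

\emph{(c) implies (a).} Now $W_n(1)=(ng_n)^{-1/2}\sum_{i=1}^n\xi(S_i)$. Define
\begin{equation*}
\zeta_n:=E_\xi W_n(1)=\frac1{\sqrt{ng_n}}\sum_xG_n(x)\xi(x),\qquad Q_n:=\big(E_\xi W_n(1)^2\big)^{1/2}.
\end{equation*}
The sequence $(\zeta_n)$ is centered Gaussian with $\operatorname{Var}\zeta_n=\rho_n$, and
\begin{equation*}
EQ_n^2=\frac1{ng_n}\sum_{i,j=1}^nP(S_i=S_j)\le2.
\end{equation*}
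For all $a,K>0$ there is $c(a,K)>0$ such that
\begin{equation}\label{gap}
\zeta_n\ge a\ \text{ and }\ Q_n\le K\qquad\text{imply}\qquad D_{n,1}\ge c(a,K).
\end{equation}
Indeed, let $R=\max(1,2K^2/a)$ and $\psi(y)=\max(-R,\min(y,R))$. Then $E\psi(W_n(1))=0$ by symmetry, while $E_\xi\psi(W_n(1))\ge\zeta_n-Q_n^2/R\ge a/2$. The function $\psi/R$ is an admissible test function.

Suppose that $\rho_n\ge a^2>0$ for infinitely many $n$. For these $n$ we have $P(\zeta_n\ge a)\ge1/10$ and $P(Q_n>10)\le1/50$. By \eqref{gap}, $D_{n,1}$ does not tend to zero in probability. This completes the version for convergence in probability.

It remains to rule out almost sure convergence when $\rho_n\to0$ but (W) fails. In this case there is $\varepsilon>0$ such that
\begin{equation*}
\#\{k:t<\rho_{2^k}\le2t\}\ge e^{2\varepsilon/t}
\end{equation*}
for infinitely many $t\in\{2^{-l}:l\in\N\}$, since otherwise summation over these finite sets would give (W). For every small such $t$, we select from this set a subset $\mathcal K_t$ of $\lceil e^{\varepsilon/t}\rceil$ indices that are at least $1/t$ and at mutual distance at least $1/t$.

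Let $s=2^j<n=2^k$ with $j,k\in\mathcal K_t$. By \eqref{w1} and \eqref{w4}, the correlation of $\zeta_s$ and $\zeta_n$ is
\begin{equation*}
\frac{\sum_xG_s(x)G_n(x)}{\sqrt{I_sI_n}}\le\frac{sg_n}{t\sqrt{sg_s\,ng_n}}=\frac1t\sqrt{\frac{r_s}{r_n}}\le\frac Ct2^{-1/(4t)}\le\frac12
\end{equation*}
for small $t$. By Slepian's lemma, $\max_{k\in\mathcal K_t}\zeta_{2^k}/\sqrt{\rho_{2^k}}$ stochastically dominates $(Z_0+\max_{k\in\mathcal K_t}Z_k)/\sqrt2$, where the $Z_k$ are iid standard normal. So with probability tending to one,
\begin{equation}\label{bigmean}
\max_{k\in\mathcal K_t}\zeta_{2^k}\ge\tfrac12\sqrt{t\log|\mathcal K_t|}\ge\tfrac12\sqrt\varepsilon.
\end{equation}

To bound $Q_n$ at the same times, note that for $v\in\ell^2(\Gamma)$ the Markov property and the Cauchy--Schwarz inequality give
\begin{align*}
E\Big(\sum_{i=1}^nv(S_i)\Big)^2&\le2\sum_xG_n(x)|v(x)|\ \sup_z\Big(|v(z)|+\sum_yG_n(y)|v(zy)|\Big)\\
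&\le2\sqrt{I_n}\big(1+\sqrt{I_n}\big)\|v\|_2^2.
\end{align*}
For $n=2^k$ with $k\in\mathcal K_t$ we have $I_n\ge t2^{1/t}\ge1$, so the right side is at most $4I_n\|v\|_2^2$. Now $Q_n$ is the norm of a centered Gaussian vector in the $L^2$-space of the walk, and we have just shown that its weak variance is at most $4\rho_n\le8t$. The Gaussian concentration inequality yields $P(Q_n>\sqrt2+y)\le\exp(-y^2/(16t))$ for $y>0$. With $y=\sqrt{32\varepsilon}$, a union bound shows that with probability tending to one
\begin{equation}\label{smallvar}
\max_{k\in\mathcal K_t}Q_{2^k}\le\sqrt2+\sqrt{32\varepsilon}.
\end{equation}
By \eqref{gap}, \eqref{bigmean} and \eqref{smallvar}, there is $c>0$ such that $P(\sup_{k\ge1/t}D_{2^k,1}\ge c)\to1$ along our values of $t$. Hence $\limsup_nD_{n,1}\ge c$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
The statement for the finite dimensional distributions follows from Theorem \ref{theo1}.

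The usual metrics for $J_1$ and $M_1$ are separable and dominated by the uniform distance (see Whitt \cite[Chapters 3 and 12]{whit}). On a separable metric space, weak convergence is determined by a countable family of bounded Lipschitz functions. So by \eqref{dyadic}, $W_{2^k}\Rightarrow W$ under $P_\xi$ for almost every $\xi$. Fix such a scenery.

For $s<t$ outside a countable set, $(W_n(s),W_n(t))$ converges in distribution to $(W(s),W(t))$ under $P$. By Proposition \ref{annealed}(b),
\begin{equation*}
P\big(|W(t)-W(s)|>C(t-s)^c\big)\le C(t-s)^c.
\end{equation*}
Thus $W$ is almost surely continuous at any given $\tau\in(0,1)$.

Both topologies have the following property: if $f_j\to f$, $\tau_j\to\tau\in(0,1)$ and $f$ is continuous at $\tau$, then $f_j(\tau_j\,\cdot)\to f(\tau\,\cdot)$. To see this, move $\tau_j$ to $\tau$ by a piecewise linear time change tending to the identity, and restrict to $[0,\tau]$.

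Given a sequence $n_j\to\infty$, choose $k_j$ such that $\tau_j:=n_j/2^{k_j}\in(1/4,1/2]$, and pass to a subsequence along which $\tau_j\to\tau$. By \eqref{rescale} and the regular variation of $(b_n)$, we have $W_{n_j}\Rightarrow\tau^{-H}W(\tau\,\cdot)$ both under $P_\xi$ and under $P$. By the assumed convergence under $P$, this limit has the law of $W$. So every subsequence has a further subsequence that converges to $W$ under $P_\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
(a) Passing to the subgroup generated by the support of $X_1$, we may assume that this support generates $\Z^d$ and that $d\ge2$. Let $\phi$ be the characteristic function of $X_1$ and let $\Psi:=1-\re\phi$. Then $\Psi(\theta)\ge c|\theta|^2$ on $[-\pi,\pi]^d$ (Spitzer \cite[P7.5]{spit}). All integrals and volumes below refer to the normalized Lebesgue measure on this cube. Since $d\ge2$, we have $|\{\Psi\le y\}|\le Cy$ for all $y>0$. In particular $\Psi\ge c|A|$ on at least half of any measurable set $A$, so
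\begin{equation}\label{bath}
\int_A\Psi\ge c|A|^2.
\end{equation}
For $j\ge0$ put
\begin{equation*}
\Theta_j:=\{2^{-j}<|1-\phi|\le2^{1-j}\},\qquad z_j:=2^j|\Theta_j|,\qquad y_j:=1+\sum_{i=0}^jz_i^2,
\end{equation*}
and let $y_{-1}:=1$. The sets $\Theta_j$ partition the cube up to a null set. As $\Psi\le|1-\phi|$, the sequence $(z_j)$ is bounded.

Let $n=2^k$ with $k\ge1$, let $s=1-1/n$, and put $\tilde G:=\sum_{i\ge0}s^iu_i$. Then $\tilde G\ge G_n/4$. Each block of $n$ consecutive times contains at most $g_n$ expected visits to $0$, so $\tilde G(0)\le Cg_n$. Since $1-s\phi=2^{-k}+s(1-\phi)$ and $\re(1-\phi)\ge0$, we have
\begin{equation*}
|1-s\phi|\asymp2^{-\min(j,k)}\qquad\text{on }\Theta_j.
\end{equation*}
Parseval's identity gives
\begin{equation*}
\frac{I_n}n\le\frac{16}n\int\frac1{|1-s\phi|^2}\le C\sum_{j\ge0}2^{-|j-k|}z_j.
\end{equation*}
Fourier inversion and \eqref{bath} give
\begin{equation*}
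Cg_n\ge\tilde G(0)=\int\frac{1-s\re\phi}{|1-s\phi|^2}\ge c\sum_{j=0}^k4^j\int_{\Theta_j}\Psi\ge c\sum_{j=0}^kz_j^2.
\end{equation*}
Together with $g_n\ge1$, this shows that $g_n\ge cy_k$. Because $(z_j)$ is bounded, $y_j\le C(1+|j-k|)y_k$. Therefore
\begin{equation*}
\rho_{2^k}\le C\sum_{j\ge0}2^{-|j-k|}(1+|j-k|)\frac{z_j}{y_j}.
\end{equation*}
Finally,
\begin{equation*}
\sum_{j\ge0}\frac{z_j^2}{y_j^2}\le\sum_{j\ge0}\Big(\frac1{y_{j-1}}-\frac1{y_j}\Big)\le1.
\end{equation*}
Young's convolution inequality yields $\sum_k\rho_{2^k}^2<\infty$. Condition (W) follows from $e^{-\varepsilon/\rho}\le2\rho^2/\varepsilon^2$.

(b) By Gnedenko's local limit theorem, $\|u_i\|_2^2\le\sup_xu_i(x)\le Ci^{-1/\alpha}$. Hence $\sqrt{I_n}\le C\sum_{i=1}^ni^{-1/(2\alpha)}$. For $\alpha<1$ this gives $\rho_n\le I_n/n=O(n^{-c})$. For $\alpha=1$ it gives $I_n\le Cn$. The limit is then a possibly shifted Cauchy law, so the local limit theorem also gives $u_i(0)\ge c/i$ along an arithmetic progression. Thus $g_n\ge c\log n$ and $\rho_n=O(1/\log n)$. In both cases (W) holds.

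For $\alpha>1$ we have $g_n\le Cn^{1-1/\alpha}$. By tightness, $G_n$ has mass at least $n/2$ on an interval of length $Cn^{1/\alpha}$. So $I_n\ge cn^{2-1/\alpha}$ by the Cauchy--Schwarz inequality, and $\rho_n\ge c$.

(c) For large $y$ let $\mathcal L(y):=\exp(\log y/(\log\log y)^\chi)$. This function is slowly varying, and $y/\mathcal L(y)$ is eventually increasing. Choose a symmetric law on $\Z$ that charges $0$ and $1$ and satisfies $P(|X_1|>y/\mathcal L(y))\sim1/y$. Its tail is regularly varying with index $-1$, so $\mathcal L(n)S_n/n$ converges to a symmetric Cauchy law. The local limit theorem gives $u_n(0)\sim c\mathcal L(n)/n$. By l'H\^opital's rule,
\begin{equation*}
g_n\asymp\int_3^n\frac{\mathcal L(y)}y\,dy\sim\mathcal L(n)(\log\log n)^\chi.
\end{equation*}
By symmetry and Karamata's theorem, $I_n=\sum_{i,j=1}^nu_{i+j}(0)\asymp n\mathcal L(n)$. Hence $\rho_n\asymp(\log\log n)^{-\chi}$. The series $\sum_k\exp(-\varepsilon(\log k)^\chi)$ converges for every $\varepsilon>0$ exactly when $\chi>1$.
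\end{proof}

\end{document}
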